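# The cost of intermittent faults in action language $\mathcal{AL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action language $\mathcal{AL}$, on which Balduccini and Gelfond base their diagnostic agent, has no construct for nondeterministic effects, such as those of an intermittent fault. These effects can be imitated with static causal laws and extra fluents. We study how many Boolean fluents this takes for one action of a device with $2^k$ states, with no limit on the number of laws. If the device's $k$ fluents are kept, the worst case requires exactly $k+1$ hidden fluents, and $\Theta(\log k)$ if the action can only cause damage. If states may be recoded at will, a single occurrence of the action requires $\kappa k\pm O(\log k)$ fluents in the worst case, where $\kappa=1.2938\ldots$ is the Rivest–Shamir constant of write-once memories. For consecutive occurrences we place the constant between $\kappa$ and $1.4405$. The main tool is an inequality on minimal change in the Boolean cube. A weighted version of it shows that a history of $n$ steps over $N$ fluents has at most $2^N\cdot1.779^{Nn}$ models.

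## 1 Introduction

This paper concerns the range of devices to which the diagnostic method of Balduccini and Gelfond (2003) applies. Their agent knows a description of its device in the language $\mathcal{AL}$, together with a recorded history. Their theorems reduce the computation of models of the history, and of candidate diagnoses, to the computation of answer sets. The method is therefore available for every behavior that $\mathcal{AL}$ can describe.

In their Section 7, Balduccini and Gelfond discuss a scenario which is handled by the pertinence logic approach of Otero and Otero (2000) and which they regard as outside their own formalism.

**Example 1.** A hunter fires a loaded gun at a turkey, and the turkey survives. He fires again, and it dies. The natural diagnosis is that the gun has an *intermittent* fault: while the fault is present, a shot may or may not take effect.

They ask whether such faults can always be treated by nondeterminism, and list nondeterministic actions among their planned extensions. Static causal laws already give $\mathcal{AL}$ an indirect form of nondeterminism. We ask how far this form reaches, and at what price. We measure the price by the number of fluents, since each extra fluent doubles the space of assignments over which the agent reasons.

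An obvious limitation comes from Sperner's theorem. The sets of fluents changed by the different outcomes of an action are pairwise incomparable. This shows only that $2^k$ outcomes need $k+\frac12\log k-O(1)$ fluents, and so leaves open that nondeterminism is almost free. We show that it is not. For one action of a device with $k$ Boolean fluents we prove the following.

- If the original fluents are kept, $k+1$ hidden fluents always suffice, and $k$ unreliable toggle switches need that many. For actions which only cause damage, the worst case is $\Theta(\log k)$.
- If states may be recoded arbitrarily, one occurrence of any action can be described with $\kappa k+O(\log k)$ fluents, where $\kappa=1.2938\ldots$. Almost all actions need $\kappa k-O(\log k)$. This is our main result.
- If the action must be repeatable at every step, $1.4405k+O(\log k)$ fluents suffice. We do not close the gap between this bound and the preceding lower bound.
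- A history of $n$ steps over $N$ fluents has at most $2^N10^{Nn/4}$ models. The base $10^{1/4}<1.779$ cannot be lowered below the golden ratio.

The lower bounds hold for descriptions of any size. The general upper bounds may use exponentially many laws.

Section 2 models Example 1, and Section 3 gives the definitions. Sections 4–6 state the results. Related work and open questions follow in Sections 7 and 8. The last three sections contain the semantics of $\mathcal{AL}$, the combinatorial tools, and the proofs.

## 2 Modeling an intermittent fault

We use the fluents $alive$ and $ab(gun)$, and two hidden fluents $g$ and $\pi$. Eight static laws make $alive\oplus g\oplus\pi=0$ hold in every state. For each of the four assignments $\{l_{alive},l_g,l_\pi\}$ satisfying this equation, we include

$$caused(l_{alive},[l_g,l_\pi]),\qquad caused(l_g,[l_{alive},l_\pi]).$$

The dynamic laws are

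$$\begin{array}{ll}
causes(brk,ab(gun),[\,]), & causes(shoot,\neg alive,[\neg ab(gun)]),\\
causes(shoot,\pi,[\neg\pi,alive,ab(gun)]), & causes(shoot,\neg\pi,[\pi,alive,ab(gun)]).
\end{array}$$

Here $brk$ is exogenous. A shot at a live turkey with a faulty gun changes $\pi$. The equation is then restored by changing either $alive$ or $g$, so the shot has two outcomes.

Take the history $\{obs(alive,0),\,obs(\neg ab(gun),0),\,hpd(shoot,1)\}$. Together with the later observations $\{obs(alive,2),\,hpd(shoot,2),\,obs(\neg alive,3)\}$ it is a symptom in the sense of Balduccini and Gelfond. The pair $\langle\{hpd(brk,0)\},\{gun\}\rangle$ is a candidate diagnosis of it. Thus their definitions cover Example 1 at the price of two hidden fluents.

## 3 Basic definitions

Throughout, $k\ge1$, $K=2^k$, and logarithms are binary. A *behavior* is a relation $R\subseteq\{0,1\}^k\times\{0,1\}^k$. The set $R(x)$ lists the possible results of an action in the device state $x$.

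Consider an action description of $\mathcal{AL}$ with a distinguished action $a$. A *labeling* is any map $\lambda$ from its states to $\{0,1\}^k$. A state $\sigma$ is *faithful* if

$$\{\lambda(\tau):\tau\text{ is a successor of }\sigma\text{ under }a\}=R(\lambda(\sigma)).$$

**Definition 1.** A description with a labeling is a *single-use realization* of $R$ if every $x\in\{0,1\}^k$ is the label of a faithful state. It is a *reusable realization* if, in addition, all its states are faithful.

In a reusable realization, the label sequences of the paths under $a$ are exactly the paths of $R$.

**Definition 2.** A realization *keeps the fluents* if $\lambda$ is the projection onto $k$ of its fluents. The remaining fluents are called *hidden*.

Keeping the fluents allows observations of the device to be recorded without change. Arbitrary labelings are more generous, so lower bounds for them do not depend on any choice of representation.

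## 4 Keeping the fluents of the device

The *complete behavior* has $R(x)=\{0,1\}^k$ for all $x$. It describes a command to toggle $k$ switches, each of which may fail to respond.

**Theorem 1.** Every behavior has a reusable realization which keeps the fluents and has $k+1$ hidden fluents. Every realization of the complete behavior which keeps the fluents, even a single-use one, has at least $k+1$ hidden fluents.

Balduccini and Gelfond concentrate on exogenous actions which damage components. If the $k$ fluents are the fault indicators $ab(c)$, such an action can only turn zeros into ones. Call $R$ *damaging* if $y\in R(x)$ implies $x\le y$ coordinatewise. An example is the *surge*, $R(x)=\{y:y\ge x\}$, which may break any set of components.

**Theorem 2.** Let $b=\lceil\log(k+1)\rceil$. Every damaging behavior has a reusable realization which keeps the fluents and has $2b+1$ hidden fluents. Every realization of the surge which keeps the fluents, even a single-use one, has at least $b$ hidden fluents.

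## 5 Recoding the states

The lower bound of Theorem 1 exploits a transition which changes every original fluent. One might hope that another encoding of the device would remove the overhead. Our main theorem says exactly how much of it can be removed, to leading order, for a single occurrence of the action.

Let $H$ be the binary entropy function. Let $p=0.2270\ldots$ be the unique root of $H(p)=1-p$ in $(0,\frac12)$, and put

$$\kappa=\frac1{1-p}=1.2938\ldots$$

**Theorem 3.**

1. Every behavior has a single-use realization with at most $\kappa k+O(\log k)$ fluents.
2. Of the $2^{K^2}$ behaviors, only $2^{o(K^2)}$ have a single-use realization with at most $\kappa(k-2\log k)$ fluents.

Rivest and Shamir (1982) showed that writing $k$ bits twice to a write-once memory takes $(\kappa+o(1))k$ cells. In the realizations of part 1, likewise, fluents change only from false to true. Part 2 shows that the full language does not improve the constant, although it has conditional effects, arbitrary static laws, and fluents which change in both directions.

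A single-use realization can be used repeatedly if every occurrence of $a$ is followed by a deterministic step. Choose a faithful state $\sigma_x$ for each label $x$, and add the laws $causes(reset,l,\sigma)$ for all states $\sigma$ and all $l\in\sigma_{\lambda(\sigma)}$. This needs no new fluents.

## 6 Repeated faults and the number of models

Without reset steps, every result of the action must be ready for the next occurrence. Let $\varphi=(1+\sqrt5)/2$, so that $1/\log\varphi=1.4404\ldots$.

**Theorem 4.** Every behavior has a reusable realization with at most $k/\log\varphi+O(\log k)$ fluents.

The lower bound of Theorem 3 applies to reusable realizations too, but it does not name a hard behavior. An explicit bound follows from counting the possible pasts of an agent who knows which actions have occurred.

**Theorem 5.**

1. For every description with $N$ fluents, every history of $n$ steps has at most $2^N10^{Nn/4}$ models. If the dynamic laws have no preconditions, it has at most $2^N5^{Nn/3}$ models.
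2. For every $N\ge2$ there is a description with $N$ fluents for which, for every $n$, some history of $n$ steps with a complete initial situation has at least $(\varphi^{N-2}/N)^n$ models.

The three bases are $10^{1/4}<1.779$, $5^{1/3}<1.710$ and $\varphi>1.618$. For histories with a complete initial situation, these models are exactly the sequences defined by the answer sets of Balduccini and Gelfond's program $\alpha(SD,\Gamma_n)$.

**Corollary 1.** Every reusable realization of the complete behavior, under any labeling, has at least $4k/\log10>1.204k$ fluents.

## 7 Related work

The language $\mathcal{AL}$ is due to Baral and Gelfond (2000). It shares the transition semantics of McCain and Turner (1995) with the language $\mathcal B$ (Gelfond and Lifschitz 1998). It is well known that state constraints can make actions nondeterministic; see Baral (1995) and Turner (1997). Section 2 applies that idea. Lemma 1 below is essentially McCain and Turner's observation that their successors are minimal changes in the sense of Winslett (1988).

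The language $\mathcal C$ (Giunchiglia and Lifschitz 1998) does not impose inertia, and describes every behavior with the original $k$ fluents. Our lower bounds are therefore also bounds on translations of $\mathcal C$ into $\mathcal{AL}$ which take one transition to one transition. Gelfond and Lifschitz (2012) identify a common core of $\mathcal B$ and $\mathcal C$. Scheck, Niveau and Zanuttini (2021) compare nondeterministic action languages by the size of descriptions. We know of no earlier linear lower bound on the number of extra fluents needed for nondeterminism in $\mathcal{AL}$.

Cholewiński and Truszczyński (1999) and Lonc and Truszczyński (2006) bound the number of stable or minimal models of a single theory. In our setting this corresponds to counting the successors of a single state. Proposition 1 treats all starting points at once, and this is what produces a linear overhead.

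Our constructions borrow from coding theory. Theorem 1 uses the level-encoded dual-rail code of Dean, Williams and Dill (1991), and Theorem 2 uses the idea of Berger (1961) of appending the weight of a word. The constructions of Theorems 3–5 adapt codes for write-once memories (Rivest and Shamir 1982) and for write-unidirectional memories, whose rate $\log\varphi$ goes back to Borden (see Simonyi 1989). The outer counting argument in Theorem 3 follows Shannon (1949). To our knowledge, Proposition 1 and the resulting bounds for $\mathcal{AL}$ are new.

## 8 Conclusions and further work

Any nondeterministic behavior of one action can be described in $\mathcal{AL}$, but in the worst case only with linearly many extra fluents. We have determined this cost:

- exactly, when the fluents of the device are kept;
- up to $O(\log k)$, for a single occurrence under arbitrary recoding.

Several questions remain open.

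- The constant for reusable realizations lies between $1.2938$ and $1.4405$, and the base in Theorem 5 lies between $1.618$ and $1.779$. We do not know whether the golden ratio gives the true values.
- We have no explicit behavior which attains the lower bound of Theorem 3.
- Our upper bounds concern one action. Prescribing the interaction of several concurrent unreliable actions may cost more.

## 9 Syntax and semantics of $\mathcal{AL}$

A description over $N$ Boolean fluents consists of dynamic laws $causes(e,l,P)$, static laws $caused(l,P)$, and conditions $impossible\_if(e,P)$. Here $e$ is an elementary action, $l$ is a fluent literal, and $P$ is a set of literals. An action is a set of elementary actions.

A set of literals is *closed* if it contains $l$ whenever it contains the body $P$ of a static law $caused(l,P)$. The least closed superset of $T$ is $Cn(T)$. An *assignment* is a complete and consistent set of literals, which we also view as a point of $\{0,1\}^N$. A *state* is a closed assignment. For assignments $u,v$, the set $u\cap v$ consists of their common literals.

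Let $E(a,\sigma)$ be the set of heads of the laws $causes(e,l,P)$ with $e\in a$ and $P\subseteq\sigma$. The action $a$ is *prohibited* in $\sigma$ if some condition $impossible\_if(e,P)$ has $e\in a$ and $P\subseteq\sigma$. A state $\tau$ is a *successor* of $\sigma$ under $a$ if $a$ is not prohibited in $\sigma$ and

$$\tau=Cn\bigl(E(a,\sigma)\cup(\sigma\cap\tau)\bigr).\tag{1}$$

A history of $n$ steps specifies actions $a_0,\dots,a_{n-1}$ and some observed literals. Its *models* are the paths $\sigma_0,a_0,\dots,a_{n-1},\sigma_n$ which agree with the observations. Its initial situation is *complete* if every fluent is observed at time 0.

## 10 Properties of intervals in the cube

The *interval* $[u,v]$ is the set of points which agree with $u$ and $v$ wherever these two agree. Equivalently, it is the set of assignments containing $u\cap v$.

### 10.1 Intervals and transitions

Say that a state $\tau$ is *supported* from an assignment $u$ if $Cn(u\cap\tau)=\tau$. For a consistent set $E$ of literals, let $\sigma[E]$ be the assignment obtained from $\sigma$ by making the literals of $E$ true.

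**Lemma 1.**

1. If $\tau$ is supported from $u$, then $\tau$ is the only state in $[u,\tau]$.
2. Suppose $\sigma$ has a successor under $a$, and let $E=E(a,\sigma)$. Then $E$ is consistent, and the successors of $\sigma$ are exactly the states which contain $E$ and are supported from $\sigma[E]$.

*Proof.* A state in $[u,\tau]$ is closed and contains $u\cap\tau$. It therefore contains $Cn(u\cap\tau)=\tau$, and so equals $\tau$.

By (1), every successor contains $E$. For every state $\tau\supseteq E$ we have $E\cup(\sigma\cap\tau)=\sigma[E]\cap\tau$, which gives part 2. ∎

All our general constructions use the following partial converse. Let $S_0,S_1\subseteq\{0,1\}^M$ be disjoint. Two points $u,v$, one from each set, form a *clear pair* if $[u,v]$ contains no other point of $S_0\cup S_1$.

**Lemma 2.** Let $G$ be a directed graph on $S_0\cup S_1$ in which every arc joins a clear pair. There is a description with $M+1$ fluents and one elementary action $a$ whose states are the points $(v,c)$ with $c\in\{0,1\}$ and $v\in S_c$, and whose transitions under $a$ are exactly the arcs of $G$.

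*Proof.* Call the last fluent $\pi$, and write $\pi^1=\pi$ and $\pi^0=\neg\pi$. Take the following laws:

- $causes(a,\pi^c,[\pi^{1-c}])$ for $c=0,1$;
- for each assignment $\rho$ which is not an intended state, one law $caused(\bar l,\rho)$, where $\bar l$ is the complement of some $l\in\rho$;
- for each arc $u\to v$ with $v\in S_c$, and each literal $l\in v$, the law $caused(l,(u\cap v)\cup\{\pi^c\})$.

Laws of the second kind exclude the unintended assignments, and no intended state contains the body of such a law. By clearness, the only intended state containing the body belonging to an arc $u\to v$ is $(v,c)$, and this state contains the corresponding heads. So the states are as claimed.

A successor of a state $(w,1-c)$ must have the form $(v,c)$ with $v\in S_c$. Such a state is a successor exactly when it is the closure of $T=(w\cap v)\cup\{\pi^c\}$. This holds if $w\to v$ is an arc.

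Conversely, suppose that it holds. Since $w\ne v$, the set $T$ is incomplete, so it must contain the body of some static law. That law belongs to an arc $u\to v'$ with $v'\in S_c$. Both $w$ and $v$ contain $u\cap v'$, so both lie in $[u,v']$. Clearness gives $w=u$ and $v=v'$. ∎

### 10.2 An inequality on minimal change

Let $P=(y_i)_{i\in I}$ be a finite family of points of $\{0,1\}^N$, with repetitions allowed, and with weights $w_i\ge0$. The index $i$ is *visible* from a point $u$ if no $j\ne i$ has $y_j\in[u,y_i]$. Let $D_P(u)$ be the total weight of the indices visible from $u$.

**Proposition 1.**

(a) If all weights equal 1, then for every convex nondecreasing function $\psi$ on $[0,\infty)$,
$$\sum_{u\in\{0,1\}^N}\psi(D_P(u))\le\sum_{j=0}^N\binom Nj\psi(2^j).$$
In particular, $\sum_uD_P(u)^s\le(1+2^s)^N$ for every real $s\ge1$.

(b) For arbitrary weights and every real $s\ge1$,
$$\sum_{u\in\{0,1\}^N}D_P(u)^s\le(1+2^{s-1})^N\sum_{i\in I}w_i^s.$$

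*Proof.* We use induction on $N$. For $N=0$ at most one index is visible, and both claims hold.

Let $N\ge1$. Form $P_*$ from $P$ by deleting the last coordinate of every point. Let $P_0$ and $P_1$ be the subfamilies of $P_*$ whose deleted coordinate was 0 and 1, respectively. Fix $x\in\{0,1\}^{N-1}$ and an index $i$ whose deleted coordinate was $c$. The definition of an interval gives three facts:

- $i$ is visible from $(x,c)$ in $P$ if and only if it is visible from $x$ in $P_c$;
- $i$ is visible from $(x,1-c)$ in $P$ if and only if it is visible from $x$ in $P_*$;
- if $i$ is visible from $x$ in $P_*$, then it is visible from $x$ in $P_c$.

Put $\alpha=D_{P_0}(x)$, $\beta=D_{P_1}(x)$ and $\gamma=D_{P_*}(x)$. Write $\gamma=\gamma_0+\gamma_1$, where $\gamma_c$ is the contribution of the indices of $P_c$. The three facts give

$$D_P(x,0)=\alpha+\gamma_1,\qquad D_P(x,1)=\beta+\gamma_0,\qquad\gamma_0\le\alpha,\qquad\gamma_1\le\beta.$$

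So $D_P(x,0)$ and $D_P(x,1)$ both lie between $\gamma$ and $\alpha+\beta$, and their sum is $\gamma+(\alpha+\beta)$. Using convexity twice, we get

$$\begin{aligned}\psi(D_P(x,0))+\psi(D_P(x,1))&\le\psi(\alpha+\beta)+\psi(\gamma)\\&\le\tfrac12\psi(2\alpha)+\tfrac12\psi(2\beta)+\psi(\gamma).\end{aligned}\tag{2}$$

For (a), sum (2) over $x$. Apply the inductive hypothesis to $P_0$ and $P_1$ with the function $t\mapsto\psi(2t)$, and to $P_*$ with $\psi$. The total is at most

$$\sum_j\binom{N-1}j\bigl(\psi(2^{j+1})+\psi(2^j)\bigr)=\sum_j\binom Nj\psi(2^j).$$

For (b), take $\psi(t)=t^s$. The right side of (2) becomes $2^{s-1}(\alpha^s+\beta^s)+\gamma^s$. Sum over $x$ and apply the inductive hypothesis to the three families. Since $P_0$ and $P_1$ partition the indices, the total is at most $(2^{s-1}+1)(1+2^{s-1})^{N-1}\sum_iw_i^s$. ∎

The bound $(1+2^s)^N$ is tight within a factor $(N+1)^{s+1}$. Choose $j$ to maximize $\binom Nj2^{js}$, and let $P$ consist of the points with $\lfloor j/2\rfloor$ zeros. From each point with $j$ zeros, at least $\binom j{\lfloor j/2\rfloor}\ge2^j/(N+1)$ of them are visible.

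## 11 Proofs of the theorems

We write $\bar x$ for the coordinatewise complement of $x$. *Layer* $j$ of a cube is the set of its points with exactly $j$ ones. If $S_0$ and $S_1$ are two different layers, then every comparable pair of points, one from each, is clear.

### 11.1 Proof of Theorem 1

*Upper bound.* In $\{0,1\}^{2k}$ take
$$S_0=\{(x,x):x\in\{0,1\}^k\},\qquad S_1=\{(y,\bar y):y\in\{0,1\}^k\}.$$
For each $i$, the pairs $(x_i,x_i)$ and $(y_i,\bar y_i)$ differ in exactly one position. Hence a point of the interval between $(x,x)$ and $(y,\bar y)$ shows one of these two pairs at each $i$. If the point lies in $S_0$, it shows the first at every $i$. If it lies in $S_1$, it shows the second at every $i$. So every pair from $S_0\times S_1$ is clear.

Label each point by its first $k$ coordinates. Let $G$ contain each arc between the two sets, in either direction, whose ordered pair of labels belongs to $R$. Lemma 2 gives a reusable realization with $k+1$ hidden fluents.

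*Lower bound.* Suppose there are $r$ hidden fluents. Fix $x$, let $\sigma$ be a faithful state with label $x$, and put $E=E(a,\sigma)$. The successors of $\sigma$ carry all labels and contain $E$, so $E$ mentions no original fluent. Hence $u=\sigma[E]$ also has original part $x$.

Let $\tau_x$ be a successor with label $\bar x$. The interval $[u,\tau_x]$ leaves all original fluents free. By Lemma 1, no other state has the same hidden part as $\tau_x$. As $x$ varies we obtain $2^k$ different hidden parts, so $r\ge k$.

Suppose $r=k$. The states $\tau_x$ then use up all hidden parts, so there are no other states. In particular there is one state for each label, and every state is a successor of $\sigma$. No literal belongs to all states, so $E=\emptyset$ and $u=\sigma$. But then $[u,\tau_x]$ contains the two different states $\sigma$ and $\tau_x$, contrary to Lemma 1. ∎

### 11.2 Proof of Theorem 2

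*Upper bound.* Let $\nu(x)\in\{0,1\}^b$ be the number of ones of $x$, written in binary. Take
$$S_0=\{(x,\nu(x),\nu(x))\},\qquad S_1=\{(y,\nu(y),\overline{\nu(y)})\},$$
where $x$ and $y$ range over $\{0,1\}^k$.

Consider a point of $S_0$ and a point of $S_1$ whose first parts $x$ and $y$ are comparable. Let a point of $S_0$ with first part $z$ lie in their interval. The argument of Section 11.1, applied to the last $2b$ coordinates, gives $\nu(z)=\nu(x)$. Since $z\in[x,y]$, it is comparable with $x$, and so $z=x$. The same reasoning applies to $S_1$, so the pair is clear.

Define $G$ as in Section 11.1. As $R$ is damaging, all arcs join clear pairs. Lemma 2 gives a reusable realization with $2b+1$ hidden fluents.

*Lower bound.* Let $\sigma$ be a faithful state with label $0^k$, and put $E=E(a,\sigma)$. Its successors carry all labels, so $u=\sigma[E]$ has original part $0^k$. Choose successors $\tau_0,\dots,\tau_k$ whose labels form a strictly increasing chain. If $\tau_i$ and $\tau_j$ had the same hidden part for some $i<j$, then $\tau_i\in[u,\tau_j]$, contrary to Lemma 1. So there are at least $k+1$ different hidden parts. ∎

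### 11.3 Proof of Theorem 3

*Part 1.* By Theorem 1 we may assume that $k$ is large. Put
$$M=\lceil\kappa(k+3\log k)\rceil,\qquad j=\lfloor pM\rfloor,\qquad m=j+\lfloor(M-j)/2\rfloor.$$
Then $2^{(1-p)M}\ge Kk^3$. Let $S_0$ and $S_1$ be layers $j$ and $m$ of $\{0,1\}^M$. Since $H(j/M)=1-p-O(1/M)$,
$$|S_0|=\binom Mj\ge\frac{2^{MH(j/M)}}{M+1}=\Omega(Kk^2).$$
So we can label $S_0$ in such a way that each $x\in\{0,1\}^k$ is the label of some point $u_x$.

The number of points of $S_1$ above $u_x$ is
$$d=\binom{M-j}{\lfloor(M-j)/2\rfloor}\ge\frac{2^{(1-p)M}}{M+1}=\Omega(Kk^2).$$
Label the points of $S_1$ independently and uniformly at random. The probability that some label is missing above some $u_x$ is at most $K^2e^{-d/K}<1$. Fix a labeling for which no label is missing.

Let $G$ consist of the arcs $u_x\to v$ with $v\in S_1$, $v\ge u_x$ and $\lambda(v)\in R(x)$. In the description given by Lemma 2, every state $(u_x,0)$ is faithful. The description has $M+1=\kappa k+O(\log k)$ fluents.

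*Part 2.* We show that a behavior with a small realization has a short record.

**Step 1: the record.** Consider a single-use realization of $R$ with $N\le\kappa(k-2\log k)$ fluents. Note that $1\le N\le2k$. For each $x$ choose a faithful state $\sigma_x$ with label $x$. If it has no successor, record this fact. Otherwise record $E_x=E(a,\sigma_x)$ and $u_x=\sigma_x[E_x]$.

Let $U$ be the set of recorded points $u_x$, so that $|U|\le K$. Record also the set
$$\Lambda=\{(u,\tau,\lambda(\tau)):u\in U,\ \tau\text{ is a state supported from }u\}.$$
By Lemma 1(2), whenever $\sigma_x$ has a successor,
$$R(x)=\{y:(u_x,\tau,y)\in\Lambda\text{ for some }\tau\supseteq E_x\}.$$
Otherwise $R(x)=\emptyset$. Hence the record determines $R$.

**Step 2: the size of $\Lambda$.** Put $s=\log\frac{1-p}p$. We have $s>1$, because $p<\frac13$. Moreover,
$$\log(1+2^s)=-\log p=H(p)+s(1-p)=\frac{1+s}\kappa.\tag{3}$$

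Let $P$ be the family of all states, with unit weights. By Lemma 1(1), every state supported from $u$ is visible from $u$. Hölder's inequality and Proposition 1(a) give
$$|\Lambda|\le\sum_{u\in U}D_P(u)\le K^{1-1/s}(1+2^s)^{N/s}.$$
By (3) and the bound on $N$, the logarithm of the right side is at most
$$\Bigl(1-\frac1s\Bigr)k+\Bigl(1+\frac1s\Bigr)(k-2\log k)\le2k-2\log k.$$
Thus $|\Lambda|\le K^2/k^2$.

**Step 3: counting.** Fix $N$. The entry for each $x$ takes at most $3^N2^N+1\le2^{6k}$ values. There are at most $2^{2N+k}\le2^{5k}$ possible triples, so $\Lambda$ takes at most $(2^{5k}+1)^{K^2/k^2}\le2^{6K^2/k}$ values. Summing over $N$, the number of records is at most
$$2k\cdot2^{6kK+6K^2/k}=2^{o(K^2)}.\qquad∎$$

### 11.4 Proof of Theorem 4

For $M\ge1$, the sum $\sum_j\binom{M-j}j$ is the Fibonacci number $F_{M+1}\ge\varphi^{M-1}$. A term with $j=M/2$ equals the term with $j=0$. Hence some $j<M/2$ satisfies
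$$d:=\binom{M-j}j\ge\frac{\varphi^{M-1}}{M+1}.\tag{4}$$
Let $S_0$ and $S_1$ be layers $j$ and $M-j$ of $\{0,1\}^M$. Each point of either layer is comparable with exactly $d$ points of the other. We call these its *partners*.

As before, we may assume that $k$ is large. Take $M=\lceil(k+3\log k)/\log\varphi\rceil$, so that $d=\Omega(Kk^2)$. Label both layers independently and uniformly at random. The probability that some point lacks some label among its partners is at most $2^MKe^{-d/K}<1$. Fix a labeling for which this does not happen.

Let $G$ consist of the arcs $u\to v$ between partners, in either direction, with $\lambda(v)\in R(\lambda(u))$. In the description given by Lemma 2, every label occurs and every state is faithful. It has $M+1$ fluents. ∎

### 11.5 Proof of Theorem 5 and Corollary 1

*Part 1.* Let $V_t(\sigma)$ be the number of paths from the state $\sigma$ under $a_t,\dots,a_{n-1}$, with $V_n(\sigma)=1$. The number of models is at most $\sum_\sigma V_0(\sigma)$. We claim that for $t<n$,
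$$\sum_\sigma V_t(\sigma)^4\le10^N\sum_\tau V_{t+1}(\tau)^4.\tag{5}$$

For a set $J$ of fluents and $z\in\{0,1\}^J$, let $P_{J,z}$ be the family of states equal to $z$ on $J$, weighted by $V_{t+1}$. We regard it as a family in a cube of dimension $N-|J|$.

Let $\sigma$ have a successor under $a_t$. Put $u=\sigma[E(a_t,\sigma)]$, and let $J$ be the set of fluents on which $u$ and $\sigma$ differ. The pair $(J,u)$ determines $\sigma$. By Lemma 1, every successor of $\sigma$ agrees with $u$ on $J$ and is visible from $u$. Hence $V_t(\sigma)\le D_{P_{J,z}}(u)$, where $z=u|_J$.

Proposition 1(b) with $s=4$ now gives
$$\sum_\sigma V_t(\sigma)^4\le\sum_J\sum_z\sum_{u:\,u|_J=z}D_{P_{J,z}}(u)^4\le\sum_J9^{N-|J|}\sum_\tau V_{t+1}(\tau)^4.$$
Since $\sum_J9^{N-|J|}=10^N$, this proves (5).

There are at most $2^N$ states. By (5) and Hölder's inequality,
$$\sum_\sigma V_0(\sigma)\le(2^N)^{3/4}\bigl(10^{Nn}2^N\bigr)^{1/4}=2^N10^{Nn/4}.$$

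Suppose now that the dynamic laws have no preconditions. Then $E=E(a_t,\sigma)$ does not depend on $\sigma$, and we may assume that it is consistent. Let $J$ be the set of fluents mentioned in $E$. All points $\sigma[E]$ and all successors lie in one subcube of dimension $N-|J|$. Each point $\sigma[E]$ arises from at most $2^{|J|}$ states. Proposition 1(b) with $s=3$ gives
$$\sum_\sigma V_t(\sigma)^3\le2^{|J|}5^{N-|J|}\sum_\tau V_{t+1}(\tau)^3\le5^N\sum_\tau V_{t+1}(\tau)^3.$$
Hölder's inequality then yields $\sum_\sigma V_0(\sigma)\le2^N5^{Nn/3}$.

*Part 2.* Take the two layers of Section 11.4 with $M=N-1$, and let $G$ contain both arcs between every two partners. In the description given by Lemma 2, every state has exactly $d$ successors under $a$, and $d\ge\varphi^{N-2}/N$ by (4). A history which records an initial state and $n$ consecutive occurrences of $a$ has $d^n$ models. ∎

*Corollary 1.* Consider a reusable realization of the complete behavior with $N$ fluents. The history which records only $n$ consecutive occurrences of $a$ has at least $2^{kn}$ models. By part 1, $kn\le N+\frac14Nn\log10$. Divide by $n$ and let $n$ tend to infinity. ∎
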